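# Which Kernels Are Weighted Mondrian Kernels?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mondrian kernel expresses the Laplace kernel as the probability that two points share a cell of a random tree partition. We study which other kernels arise exactly when each point also carries a random complex weight, so that a tree still gives one non-zero feature per point. In a fixed dimension, we characterize the kernels that come from stationary weighted partitions with bounded cells. A Mondrian process with a random lifetime and weights of modulus at most $1+\varepsilon$ produces all of them. For Gaussian scale mixtures with a regular mixing density, a representation whose fourth moments and locality are uniform in the dimension exists if and only if the Carleman series of the mixing law converges. Every Matérn kernel has such a representation on an oblique Mondrian tree of fixed lifetime. For smoothness above $1/2$, axis-aligned Mondrian trees of fixed lifetime force fourth moments exponential in the dimension. The Gaussian and rational quadratic kernels admit only representations that put all weight on one cell.

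## 1 INTRODUCTION

Random features reduce kernel learning to linear learning [Rahimi and Recht, 2007]. Fourier features exist for every continuous stationary kernel, by Bochner's theorem, but they are dense. Partition features are sparse and local: a sample activates one feature per point, and distant points rarely share a feature. Balog et al. [2016] obtained partition features for the Laplace kernel from the Mondrian process [Roy and Teh, 2009] and showed that one set of trees serves all kernel widths. They closed by asking for links of this kind with other kernels.

Plain cell indicators cannot give smooth kernels. If $k$ is a same-cell probability, then $1-k$ obeys the triangle inequality [Charikar, 2002], so a non-constant stationary $k$ is not differentiable at the origin. Kapralov et al. [2020] therefore let a feature vary inside its cell. They obtained new smooth product kernels, with a sample bound that grows exponentially in the dimension for any fixed smooth bucket shape. This leaves two questions: which kernels can weighted partitions represent, and which can they represent at a cost independent of the dimension?

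We answer the first question for stationary partitions with bounded cells, and the second for radial kernels with a regular mixing density. The two answers differ. In both cases Mondrian trees represent every kernel that any admissible partition can.

Our contributions are:

- a closed-form link between the Mondrian process and product Matérn kernels, and a characterization of the kernels of stationary weighted partitions with bounded cells (Section 3);
- an inequality limiting how often any weighted partition for a smooth kernel can separate two points, and from it a necessary condition for dimension-free representations that is also sufficient for regular mixing densities (Sections 4.1 and 4.2);
- the exact range of lifetimes at which oblique Mondrian trees represent a Matérn kernel with bounded weights, and an exponential lower bound for axis-aligned trees when the smoothness exceeds $1/2$ (Section 4.3); and
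- a regression guarantee under the Gaussian process model, and a way to reuse one tree for all Matérn widths in an interval (Section 5).

## 2 WEIGHTED MONDRIAN PROCESSES

### 2.1 TERMINOLOGY

A *kernel* is a continuous positive definite function $k:\mathbb R^D\to\mathbb R$ with $k(0)=1$. Its *spectral measure* $\sigma$ satisfies $k(h)=\int e^{i\langle\xi,h\rangle}\sigma(d\xi)$. We write $\hat g(\xi)=\int g(x)e^{-i\langle\xi,x\rangle}dx$, and likewise for measures. Unmarked vector norms are Euclidean.

A *weighted partition* is a pair of jointly measurable random functions $c:\mathbb R^D\to\mathbb N$ and $w:\mathbb R^D\to\mathbb C$. The level sets of $c$ are the *cells*. We write $C(x)$ for the cell of $x$, and $x\sim y$ when $c(x)=c(y)$. The feature map is $\phi(x)=w(x)e_{c(x)}\in\ell^2$. The weighted partition *represents* $k$ if
$$
\mathbb E\langle\phi(x),\phi(y)\rangle=\mathbb E\big[w(x)\overline{w(y)}\,\mathbf 1\{x\sim y\}\big]=k(x-y)\qquad\text{for all }x,y .
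$$
Real and imaginary parts give real features with at most two non-zero entries.

The weighted partition is *stationary* if the law of $(x,y)\mapsto(\langle\phi(x),\phi(y)\rangle,\operatorname{diam}C(x))$ is invariant under a common shift of $x$ and $y$.

The *Matérn function* of smoothness $\nu>0$ is $k_\nu(r)=2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)$, so $k_{1/2}(r)=e^{-r}$. Here $J_\nu,Y_\nu,K_\nu$ are the usual Bessel functions.

### 2.2 GENERATIVE PROCESSES

The *axis-aligned Mondrian* with lifetime $\lambda$ is a stationary partition of $\mathbb R^D$ into bounded boxes. It is the lifetime-one partition dilated by $1/\lambda$. A box with sides $L_1,\dots,L_D$ is uncut with probability $e^{-\lambda\sum_dL_d}$. Hence the distances from a fixed point to the $2D$ faces of its cell are independent $\operatorname{Exp}(\lambda)$ variables [Mourtada et al., 2020].

The *oblique Mondrian* uses cuts $\{x:\langle n,x\rangle=t\}$ drawn from the measure
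$$
\Theta(dn,dt)=\mathcal N\big(0,\tfrac\pi2I_D\big)(dn)\,dt .
$$
The cuts separating $x$ from $y$ have measure $\mathbb E|\langle n,x-y\rangle|=\|x-y\|$.

We attach weights through a *gate*, which is a probability measure $\beta$ on an interval $[0,a]$. Put $b(u)=\beta((-\infty,u))$ and $\gamma=\int(1-b(|u|)^2)\,du\le2a$. On the ball of radius $R$, only cuts with $|t|\le R\|n\|+a$ matter, and they have finite total measure.

Start with one cell and $w\equiv1$. Each cell runs an independent exponential clock whose rate is this total measure. When the clock rings:

1. draw one of these cuts from the normalized measure;
2. multiply the weight of each $x$ in the cell by $b(|\langle n,x\rangle-t|)$;
3. split the cell if the cut meets it, and restart the clocks of the resulting cells.

At time $\lambda$, stop and multiply all weights by $e^{\lambda\gamma/2}$. The weights vanish on cell boundaries and lie in $[0,e^{\lambda a}]$.

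The partition is the isotropic STIT tessellation of Nagel and Weiss [2005]. Cuts that do not matter for a smaller ball neither split nor reweight it. By Poisson thinning and memorylessness, the laws on different balls are therefore consistent, and they define a weighted partition of $\mathbb R^D$.

### 2.3 THE KERNEL OF A GATE

For $Q\ge0$ with $\int_0^\infty\min(1,\xi^{-2})Q(\xi)\,d\xi<\infty$, define
$$
\Psi_Q(r)=\frac2\pi\int_0^\infty\big(1-e^{-\pi\xi^2r^2/4}\big)\frac{Q(\xi)}{\xi^2}\,d\xi .
$$
Let $W_Q$ be the sum of $\pi\xi^2/2$ over the points $\xi$ of a Poisson process with intensity $\frac2\pi Q(\xi)\xi^{-2}d\xi$. By Campbell's formula, $W_Q$ is finite and
$$
e^{-\Psi_Q(r)}=\mathbb E\,e^{-W_Qr^2/2}.\tag{1}
$$

**Proposition 1.** *The oblique Mondrian with lifetime $\lambda$ and gate $\beta$ has $\mathbb P(x\sim y)=e^{-\lambda\|x-y\|}$. It represents $e^{-\Psi_Q(\|h\|)}$ with $Q=\lambda|\hat\beta|^2$.*

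*Proof.* The cuts drawn for the successive cells of $x$ form a Poisson process with intensity $\lambda\Theta$, which gives the first claim. For one such cut put $u=\langle n,x\rangle-t$, $v=\langle n,y\rangle-t$ and $F=b(u)b(v)+b(-u)b(-v)$. Since $F=0$ for a separating cut,
$$
w(x)w(y)\mathbf 1\{x\sim y\}=e^{\lambda\gamma}\prod F .
$$
The mean of this is $\exp(\lambda\gamma-\lambda\int(1-F)\,d\Theta)$. Put $z=\langle n,x-y\rangle$. Using $b(|u|)^2=b(u)^2+b(-u)^2$ and then Plancherel's theorem,
$$
\int(1-F)\,dt-\gamma=\int\big(b(t+z)-b(t)\big)^2dt=\frac2\pi\int_0^\infty|\hat\beta(\xi)|^2\,\frac{1-\cos\xi z}{\xi^2}\,d\xi .
$$
Finally, $\mathbb E\cos\xi z=e^{-\pi\xi^2\|x-y\|^2/4}$. ∎

We use one more operation. To *add a phase of variance $U$* is to multiply $w(x)$ by $e^{i\sqrt U\langle Z,x\rangle}$, where $U\ge0$ and $Z\sim\mathcal N(0,I_D)$ are independent of each other and of the weighted partition. This preserves $|w|$ and multiplies the kernel by $\mathbb E e^{-U\|h\|^2/2}$.

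## 3 KERNELS IN A FIXED DIMENSION

### 3.1 MONDRIAN–MATÉRN LINK

The case $\nu=1/2$ of the next result has $w\equiv1$ and is the Mondrian–Laplace link of Balog et al.

**Proposition 2.** *Take the axis-aligned Mondrian with lifetime one. Let $u_d,v_d$ be the distances from $x$ to the two faces of its cell in dimension $d$, and let $L_d=u_d+v_d$. For every $\nu>0$, the weights*
$$
w(x)=\prod_{d=1}^D\frac{\sqrt{e^{L_d}k_\nu(L_d)}}{\Gamma(\nu+\frac12)}\left(\frac{u_dv_d}{L_d}\right)^{\nu-1/2}
$$
*represent the kernel $\prod_dk_\nu(|h_d|)$.*

*Proof.* The face distances are independent, so we may take $D=1$. Let $w_L$ be the weight function of the cell $[0,L]$, extended by zero. The represented kernel is $\int_0^\infty e^{-L}\int w_L(u)w_L(u+h)\,du\,dL$, which is continuous and integrable. By Poisson's integral for $J_\nu$, its Fourier transform at $\xi>0$ is
$$
\pi\xi^{-2\nu}\int_0^\infty L\,k_\nu(L)J_\nu(\xi L/2)^2\,dL .
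$$
Formula 6.578.10 of Gradshteyn and Ryzhik [2007] gives
$$
\int_0^\infty L^{\nu+1}K_\nu(L)J_\nu(\xi L/2)^2\,dL=\frac{2^\nu\Gamma(\nu+\frac12)\,\xi^{2\nu}}{\sqrt\pi\,(1+\xi^2)^{\nu+1/2}} .
$$
The transform is therefore $2\sqrt\pi\,\Gamma(\nu+\frac12)\Gamma(\nu)^{-1}(1+\xi^2)^{-\nu-1/2}$, which is that of $k_\nu(|h|)$. ∎

### 3.2 CHARACTERIZATION

**Theorem 1.** *For any kernel $k$ on $\mathbb R^D$, the following are equivalent.*

*(a) Some stationary weighted partition with bounded cells represents $k$.*

*(b) $k$ is a countable sum of compactly supported, continuous, positive definite functions.*

*(c) $\sigma$ has a lower semicontinuous density $S:\mathbb R^D\to[0,\infty]$ such that $S\ge|\hat g|^2$ for some non-zero, compactly supported $g\in L^1$.*

*(d) For every $\varepsilon>0$, $k$ has a stationary representation with $|w|\le1+\varepsilon$ on an axis-aligned Mondrian with a random lifetime in $(0,\infty)$.*

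*Proof.* See Supplement A.2. ∎

So neither other bounded cell shapes nor larger weights enlarge the class of kernels. For monotone spectra, condition (c) reduces to one integral.

**Corollary 1.** *Suppose $\sigma$ has a lower semicontinuous density $S$ that is a function of $(|\xi_1|,\dots,|\xi_D|)$, non-increasing in each argument. Then (a)–(d) hold if and only if*
$$
\int_1^\infty\frac{\log S(t,\dots,t)}{t^2}\,dt>-\infty .
$$

*Proof.* See Supplement A.2. ∎

## 4 KERNELS IN ALL DIMENSIONS

The cells in Theorem 1 may grow with $D$. We now ask when both the weights and the scale of the partition can be controlled uniformly in $D$.

### 4.1 A SEPARATION INEQUALITY

The next bound assumes nothing about cell shapes, stationarity or the size of the weights.

**Proposition 3.** *Let $k$ be a non-constant kernel for which all $\mu_n=(\int\|\xi\|^{2n}d\sigma)^{1/2}$ are finite. Take any weighted partition representing $k$, and independently draw i.i.d. points $X,Y\sim\mathcal N(0,s^2I_D/D)$ with $s>0$. For every integer $J\ge1$,*
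$$
\mathbb P\big(X\not\sim Y,\ |w(X)|\ge e^{-J},\ |w(Y)|\ge e^{-J}\big)\le\frac{7s}{\sqrt D\,\sum_{j\ge J}\mu_{2j}/\mu_{2j+1}} .
$$

*Proof.* See Supplement A.3. ∎

If the series diverges, the probability is zero for every $J$. Then, almost surely, $w$ vanishes almost everywhere outside a single cell.

### 4.2 CHARACTERIZATION

By Schoenberg [1938], the radial functions that are kernels in every dimension are
$$
k(h)=\mathbb E\,e^{-V\|h\|^2/2}\tag{2}
$$
for a random variable $V\ge0$. The spectral measure is the law of $\sqrt VZ$ with $Z\sim\mathcal N(0,I_D)$. When the moments of $V$ are finite and positive,
$$
\frac{\mu_{n+1}^2}{\mu_n^2}=(D+2n)\,\frac{\mathbb EV^{n+1}}{\mathbb EV^n}.\tag{3}
$$

**Definition 1.** The kernel (2) is *uniformly local* if there are $B<\infty$ and a function $p$ with $p(r)\to0$ as $r\to\infty$ for which the following holds. For every $D$, some weighted partition of $\mathbb R^D$ represents $k$ and satisfies $\mathbb E|w(x)|^4\le B^4$ and $\mathbb P(x\sim y)\le p(\|x-y\|)$ for all $x,y$.

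**Definition 2.** A density $f$ on $(0,\infty)$ is *regular* if it is continuous and positive, and $\log f(e^u)$ is concave for large $u$.

**Theorem 2.** *Let $k$ be given by (2).*

*(a) If $k$ is uniformly local, then*
$$
\sum_{n\ge1}(\mathbb EV^n)^{-1/(2n)}<\infty,\tag{4}
$$
*where infinite moments contribute zero.*

*(b) Suppose $V$ has a continuous positive density $f$ on $(0,\infty)$, and $f_*(v)=\min_{[1,v]}f$ satisfies*
$$
\int_1^\infty v^{-3/2}\log f_*(v)\,dv>-\infty.\tag{5}
$$
*Then for every $\varepsilon>0$ there is a lifetime distribution on $(0,\infty)$, not depending on $D$, for which the oblique Mondrian represents $k$ with $|w|\le1+\varepsilon$ in every dimension. In particular, $k$ is uniformly local.*

*(c) If $V$ has a regular density, then (4) implies (5). In this case $k$ is uniformly local if and only if (4) holds.*

*Proof.* See Supplement A.4. ∎

The table gives examples, which are checked at the end of Supplement A.4.

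| Kernel | Theorem 1 applies in each $D$ | Uniformly local |
|---|---|---|
| Matérn, any $\nu>0$ | yes | yes |
| $\exp(-\lVert h\rVert^\alpha)$, $0<\alpha<2$ | yes | yes |
| $f(v)\propto\exp(-v^\theta)$, $0<\theta<\frac12$ | yes | yes |
| $f(v)\propto\exp(-v^\theta)$, $\frac12\le\theta<1$ | yes | no |
| Rational quadratic, Gaussian | no | no |

The fourth row shows that the two characterizations differ. Those kernels have Mondrian representations in every dimension, yet no choice of partitions keeps both fourth moments and locality uniform. In the last row, every representation puts all its weight on one cell.

### 4.3 MATÉRN KERNELS

For Matérn kernels the lifetime need not be random, and $\mathbb P(x\sim y)$ can decay at any exponential rate below that of the kernel itself.

**Theorem 3.** *Fix $\nu,\lambda>0$ and let $k(h)=k_\nu(\|h\|)$.*

*(a) Suppose $\lambda<1$, or $\lambda=1$ and $\nu\le\frac12$. There is $B=B(\nu,\lambda)$ such that, in every dimension, the oblique Mondrian with lifetime $\lambda$ represents $k$ with $|w|\le B$.*

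*(b) For all other $(\nu,\lambda)$, no bounded weights on that partition represent $k$, in any dimension.*

*(c) If $\nu>\frac12$, there is $c=c(\nu,\lambda)>0$ such that every representation of $k$ on the axis-aligned Mondrian with lifetime $\lambda$ has $\mathbb E|w(0)|^4\ge e^{cD}/4$. The same holds for the kernel $\prod_dk_\nu(|h_d|)$.*

*Proof.* See Supplement A.5. ∎

## 5 LEARNING WITH WEIGHTED TREES

### 5.1 NUMBER OF TREES

Fix inputs $x_1,\dots,x_N$ with kernel matrix $\mathbf K$, and a representation with $|w|\le B$. Let $\mathbf K_M$ be the real part of the average Gram matrix of $M$ independent samples. Let $\Delta=\max_i\sum_j\mathbb P(x_i\sim x_j)$ be the largest expected number of inputs in the cell of an input.

**Proposition 4.** *Let $\delta>0$, and let $\mathbf y\sim\mathcal N(0,\mathbf K+\delta^2I)$ be independent of the features. Let $\mathbf f=\mathbf K(\mathbf K+\delta^2I)^{-1}\mathbf y$, and define $\mathbf f_M$ likewise from $\mathbf K_M$. Then*
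$$
\frac1N\mathbb E\|\mathbf f_M-\mathbf f\|^2\le\frac{B^4\Delta}{M\delta^2}.
$$
*Any estimate $\tilde{\mathbf f}$ in the span of $R$ real features chosen independently of $\mathbf y$ satisfies*
$$
\frac1N\mathbb E\|\tilde{\mathbf f}-\mathbf f\|^2\ge\frac1{1+\delta^2}-\frac{RB^2\Delta}N .
$$

*Proof.* Put $\Sigma=\mathbf K+\delta^2I$ and $\Sigma_M=\mathbf K_M+\delta^2I$. Then
$$
\mathbf f_M-\mathbf f=\delta^2\Sigma_M^{-1}(\mathbf K_M-\mathbf K)\Sigma^{-1}\mathbf y .
$$
The matrix $\delta^2\Sigma_M^{-1}$ is a contraction, and $\Sigma^{-1}\mathbf y$ has covariance at most $\delta^{-2}I$. Entry $(i,j)$ of $\mathbf K_M-\mathbf K$ has mean zero and variance at most $B^4\mathbb P(x_i\sim x_j)/M$. Summing gives the first bound.

The covariance of $\mathbf f$ is $\mathbf K^2\Sigma^{-1}$. Its trace is at least $N/(1+\delta^2)$ by Jensen's inequality. Its operator norm is at most that of $\mathbf K$, which is at most $B^2\Delta$ by row sums. Projecting out $R$ directions removes at most $RB^2\Delta$ of the trace. ∎

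For a Matérn kernel with fixed $\delta$ and bounded $\Delta$, the number of trees needed for a given accuracy is thus independent of $N$ and $D$. Fourier features need order $N$ features to reach a small constant error on the same inputs.

### 5.2 REUSING A TREE ACROSS WIDTHS

**Proposition 5.** *Fix $\nu>0$, $0<\theta<1$ and $0<s_0<s_1$. A single oblique Mondrian tree supports representations of $k_\nu(s\|h\|)$ for all $s\in[s_0,s_1]$. The lifetime at $s$ is non-decreasing and lies in $(\theta s/2,\theta s]$, and the weights are bounded in terms of $\nu$ and $\theta$ only. The feature map is piecewise constant in $s$, and the expected number of pieces is at most $2+(2\nu+1/\log2)\log(s_1/s_0)$.*

*Proof.* See Supplement A.5. ∎

The partitions are nested, so no piece uses more occupied cells than the last one. Unlike in the Laplace case, the weights must be recomputed once per piece.

## 6 RELATED WORK

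Rahimi and Recht [2007] introduced random binning, and Davies and Ghahramani [2014] studied kernels defined by general random partitions. O'Reilly and Tran [2022] described the kernels of STIT tessellations and their mixtures, and Osborne and O'Reilly [2025] treated randomly rotated Mondrians. These works use constant weights, so their kernels are not smooth.

The closest work is that of Kapralov et al. [2020], to whom the idea of weighted buckets is due. They start from a bucket shape on a random grid, compute the resulting product kernel, and prove spectral approximation bounds. We start from the kernel and allow arbitrary cell shapes. Theorem 3(c) shows that an exponential factor like theirs is unavoidable on axis-aligned Mondrians of fixed lifetime, and Theorem 3(a) removes it with oblique cuts. Gates resemble the soft splits of Linero and Yang [2018], although here each point reaches only one leaf.

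Condition (b) of Theorem 1 is known in mathematical physics as a finite range decomposition. Constructions for particular classes appear in Hainzl and Seiringer [2002] and Bauerschmidt [2013].

Several tools in the proofs are classical. Lemma 1 is the infinite convolution construction associated with Ingham [1934]. Proposition 3 adapts the function that Bang [1953] used to prove the Denjoy–Carleman theorem, and combines it with the Maurey–Pisier rotation argument [Pisier, 1986]. Conditions (4) and (5) are of Carleman and Krein type for the Stieltjes moment problem, and Definition 2 is a form of the condition of Lin [1997]. Theorem 3(a) uses the formula behind the infinite divisibility of Student's distribution [Grosswald, 1976; Ismail, 1977].

## 7 CONCLUSION

With weighted cells, the Mondrian process represents every kernel that a stationary partition with bounded cells can represent. Among radial kernels with a regular mixing density, its oblique version represents every kernel that has a dimension-free local representation.

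The lifetime distributions in Theorems 1 and 2 come from existence arguments, and we have not tested the features empirically. We have not characterized the kernels attainable with constant weights, or the uniformly local kernels with irregular mixing laws.

# Supplementary material

## A Proofs

### A.1 Gates with prescribed decay

**Lemma 1.** *Let $\psi:(0,\infty)\to[0,\infty)$ be non-decreasing and zero near the origin, with $\int_0^\infty\psi(t)t^{-2}dt<\infty$. Then some gate $\beta$ has $|\hat\beta(t)|\le e^{-\psi(t)}$ for all $t>0$.*

*Proof.* For integers $j\ge0$ put $t_j=\inf\{t:\psi(t)>j\}$, and discard infinite values. Then
$$
\#\{j:t_j<t\}\le\lceil\psi(t)\rceil\le\#\{j:t_j\le t\}.
$$
Hence $\sum_j1/t_j\le\int\lceil\psi(t)\rceil t^{-2}dt<\infty$. Let $\beta$ be the law of a sum of independent uniform variables on the intervals $[0,2e/t_j]$. It has bounded support. The $j$th factor of $\hat\beta(t)$ has modulus at most $\min(1,t_j/(et))$, which is at most $1/e$ when $t_j\le t$. ∎

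### A.2 Proofs of Theorem 1 and Corollary 1

The implication (d)⇒(a) is immediate.

**(a)⇒(b).** For $j\ge1$ put
$$
k^{(j)}(x-y)=\mathbb E\big[\langle\phi(x),\phi(y)\rangle\,\mathbf 1\{j-1\le\operatorname{diam}C(x)<j\}\big].
$$
This is well defined by stationarity, and it vanishes for $\|x-y\|\ge j$. Both $k^{(j)}$ and $k-k^{(j)}$ are positive definite, since each is obtained by deleting some cells. Thus $k^{(j)}(0)-\operatorname{Re}k^{(j)}(h)\le1-k(h)$, which makes $k^{(j)}$ continuous. Dominated convergence gives $k=\sum_jk^{(j)}$.

**(b)⇒(c).** Each summand has a bounded continuous spectral density $S_j\ge0$. The sum $S=\sum_jS_j$ is a lower semicontinuous density of $\sigma$. For a non-zero summand, $S\ge S_j^2/\|S_j\|_\infty=|\hat g|^2$, where $g$ is a multiple of that summand.

**(c)⇒(d).** We build one family of representations and then exhaust $S$ by a mixture of them. Let $g$ be supported in $[-R,R]^D$. The set $O=\{\hat g\ne0\}$ is open, and it has full measure because $\hat g$ is real analytic and non-zero.

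*Step 1: windows.* For a cell $C$ of the axis-aligned Mondrian with lifetime $\lambda$, put
$$
\chi_C(x)=\kappa\min\Big\{1,\Big(\frac\lambda\alpha\operatorname{dist}_\infty(x,C^c)-1\Big)_+\Big\}.
$$
Here $\kappa$ is chosen so that $\mathbb E\chi_{C(0)}(0)^2=1$. By scaling, $\kappa$ does not depend on $\lambda$, and $\kappa\to1$ as $\alpha\to0$. Fix $\alpha>0$ with $\kappa<1+\varepsilon$.

We have $\mathbb E\sum_C\chi_C(x)\chi_C(y)=\ell(\lambda(x-y))$ for a kernel $\ell$ with $|\ell(h)|\le\kappa^2e^{-\|h\|_1}$. So $\ell$ has a spectral probability density $P$. The densities $P_\lambda(\xi)=\lambda^{-D}P(\xi/\lambda)$ form an approximate identity as $\lambda\to0$.

*Step 2: one component.* Let $q\ge0$ be non-zero and continuous, with compact support in $O$. Put
$$
m=\int q|\hat g|^2,\qquad m_\lambda=\int(q*P_\lambda)|\hat g|^2 .
$$
Then $m_\lambda\to m$ as $\lambda\to0$. Independently of the partition, draw $\zeta$ with density $q|\hat g|^2/m$. For $x\in C$ set
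$$
w(x)=\frac{\sqrt{m/m_\lambda}}{\hat g(\zeta)}\int g(u)\,\chi_C(x-u)\,e^{i\langle\zeta,x-u\rangle}du .
$$
If $\lambda R\le\alpha$, the integral vanishes for $x\notin C$. We may then compute $w(x)\overline{w(y)}\mathbf 1\{x\sim y\}$ by summing over all cells. Its mean given $\zeta$ is
$$
\frac{m}{m_\lambda|\hat g(\zeta)|^2}\int e^{i\langle\xi,x-y\rangle}|\hat g(\xi)|^2P_\lambda(\xi-\zeta)\,d\xi .
$$
Averaging over $\zeta$ gives a stationary representation of the possibly complex function with spectral density $|\hat g|^2(q*P_\lambda)/m_\lambda$.

The window $\chi_C$ is $(\kappa\lambda/\alpha)$-Lipschitz in the maximum norm. Replacing $\chi_C(x-u)$ by $\chi_C(x)$ therefore shows that
$$
|w|\le\kappa\sqrt{\frac m{m_\lambda}}\left(1+\frac{\lambda R\|g\|_1}{\alpha\min_{\operatorname{supp}q}|\hat g|}\right).
$$
This is at most $1+\varepsilon$ for small $\lambda$.

*Step 3: exhaustion.* Let $d\omega=|\hat g|^2d\xi$ and $F_0=S/|\hat g|^2$ on $O$. We construct lower semicontinuous functions $F_j$ on $O$ with
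$$
F_j\ge4^{-j},\qquad\int F_j\,d\omega\le(3/4)^j .
$$
These properties hold for $F_0$. Given $F_j$, lower semicontinuity provides $q_j$ as in Step 2 with $q_j\le F_j/2$ and $\int q_j\,d\omega>\frac14\int F_j\,d\omega$. Choose $\lambda_j$ so small that the conclusions of Step 2 hold and
$$
\|q_j*P_{\lambda_j}-q_j\|_\infty\le4^{-j-1},\qquad\pi_j:=\int q_j*P_{\lambda_j}\,d\omega\ge\tfrac14\int F_j\,d\omega .
$$
Then $F_{j+1}=F_j-q_j*P_{\lambda_j}$ has the required properties.

It follows that $S=\sum_j|\hat g|^2(q_j*P_{\lambda_j})$ in $L^1$, and $\sum_j\pi_j=1$. Using the $j$th component with probability $\pi_j$ proves (d). ∎

*Proof of Corollary 1.* Put $s(t)=S(t,\dots,t)$. Since $S$ is integrable and monotone, $s(1)<\infty$.

Suppose the integral is finite. Apply Lemma 1 to $\psi(t)=\frac12\log\big(s(1)/s(t\vee1)\big)$, and let $g=\sqrt{s(1)}\,\beta^{\otimes D}$. Then
$$
|\hat g(\xi)|^2\le s(1\vee\|\xi\|_\infty)\le S(\xi).
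$$
In particular $\hat g\in L^2$, so $g$ is a function and (c) holds.

Conversely, assume (c). Choose $v\in[1,\infty)^D$ with $\hat g(v)\ne0$. The function $t\mapsto\hat g(tv)$ is the Fourier transform of a non-zero compactly supported finite measure on the line. The logarithm of the modulus of any such transform is integrable against $dt/(1+t^2)$ [Paley and Wiener, 1934]. The claim follows from $s(t)\ge S(tv)\ge|\hat g(tv)|^2$. ∎

### A.3 Proof of Proposition 3

A smooth feature map can change cells only through a point where all its derivatives vanish. We show that a random path rarely reaches such a point.

*Step 1: smoothness.* The map $x\mapsto\phi(x)\in L^2(\mathbb P;\ell^2)$ has the same inner products as $x\mapsto e^{i\langle\cdot,x\rangle}\in L^2(\sigma)$. It is therefore infinitely differentiable in mean square, with
$$
\mathbb E\|\nabla^n\phi(x)\|^2=\mu_n^2 .
$$
The squared norm here sums over all $D^n$ ordered partial derivatives. By Fubini's theorem, $\phi$ almost surely lies in every local Sobolev space $H^n_{\rm loc}(\mathbb R^D;\ell^2)$. By the Sobolev embedding, it agrees almost everywhere with a $C^\infty$ function. Since $X$ and $Y$ have densities, we may replace $\phi$ by this function.

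By continuity, the coordinates satisfy $\phi_i\phi_l\equiv0$ for $i\ne l$. Let $O_i$ be the open set where the Taylor series of $\phi_i$ is non-zero. Formal power series have no zero divisors, so the sets $O_i$ are disjoint. A path that meets two of them must, by connectedness, contain a point outside all of them. At that point $\phi$ and all its derivatives vanish.

*Step 2: Bang's functions.* Put $A_n=\|\nabla^n\phi\|/\mu_n$ and $\rho_n=\mu_{n+1}/\mu_n$. By Cauchy–Schwarz, $\rho_n$ is non-decreasing and $\mathbb EA_n(X)\le1$. Each $A_n$ is locally Lipschitz, with $\|\nabla A_n\|\le\rho_nA_{n+1}$ almost everywhere.

For $j\ge1$ define
$$
H_j=\max_{0\le n\le2j}e^{-n}A_n,\qquad E_j=\{e^{-j-1}<H_j<e^{-j}\}.
$$
The sets $E_j$ are disjoint, because $H_j$ is non-decreasing in $j$. Almost everywhere,
$$
\|\nabla H_j\|\le\max_{n\le2j}\rho_ne^{-n}A_{n+1}\le\rho_{2j}\big(eH_j+e^{-2j}A_{2j+1}\big).
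$$
Let $\eta_j$ be $H_j$ clipped to $[e^{-j-1},e^{-j}]$. Then $\nabla\eta_j=\mathbf 1_{E_j}\nabla H_j$ almost everywhere, so
$$
\sum_{j\ge1}\frac{e^j}{\rho_{2j}}\,\mathbb E\|\nabla\eta_j(X)\|\le\sum_{j\ge1}\big(e\,\mathbb P(X\in E_j)+e^{-j}\big)\le e+\frac1{e-1}.\tag{6}
$$

*Step 3: a random path.* Let $Z_t=X\cos t+Y\sin t$ for $0\le t\le\pi/2$. For each $t$, the position $Z_t$ and the velocity $Z_t'$ are independent, and both have the law of $X$. Let $T_j$ be the total variation of $t\mapsto\eta_j(Z_t)$. Since $Z_t$ has a density, almost surely $\eta_j$ is differentiable at $Z_t$ for almost every $t$. Hence
$$
\mathbb ET_j=\int_0^{\pi/2}\mathbb E|\langle\nabla\eta_j(Z_t),Z_t'\rangle|\,dt=\sqrt{\frac\pi2}\,\frac s{\sqrt D}\,\mathbb E\|\nabla\eta_j(X)\| .\tag{7}
$$

Let $\mathcal E$ be the event in the proposition, and let $j\ge J$. On $\mathcal E$ we have $H_j(X)\ge|w(X)|\ge e^{-j}$, while $H_j$ vanishes somewhere on the path by Step 1. Thus $T_j\ge(1-e^{-1})e^{-j}$ on $\mathcal E$. With (6) and (7), this gives
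$$
\mathbb P(\mathcal E)\sum_{j\ge J}\frac1{\rho_{2j}}\le\frac{\sqrt{\pi/2}\,\big(e+\frac1{e-1}\big)}{1-e^{-1}}\cdot\frac s{\sqrt D}\le\frac{7s}{\sqrt D}.\qquad∎
$$

### A.4 Proof of Theorem 2

**(a)** We may assume that all moments of $V$ are finite. Cauchy–Schwarz gives $k(h)\le B^2p(\|h\|)^{1/2}$, so $k$ is not constant.

By the Paley–Zygmund inequality, $\mathbb P(|w(x)|\ge e^{-1})\ge\kappa:=1/(2B^4)$ for every $x$. Given the weighted partition, $X$ and $Y$ are i.i.d. Jensen's inequality then shows that both have weight of modulus at least $e^{-1}$ with probability at least $\kappa^2$.

Choose $s$ such that $p(r)\le\kappa^2/4$ for $r\ge s$. As $D\to\infty$, $\|X-Y\|\to\sqrt2\,s$ in probability. So $\mathbb P(X\sim Y)\le\kappa^2/2$ for large $D$.

Put $x_n=(\mathbb EV^{n-1}/\mathbb EV^n)^{1/2}$, a non-increasing sequence. Proposition 3 with $J=1$ and equation (3) give, for large $D$,
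$$
\sum_{j\ge1}\sqrt{\frac D{D+4j}}\;x_{2j+1}\le\frac{14s}{\kappa^2}.
$$
Letting $D\to\infty$ shows that $\sum_nx_n<\infty$. Carleman's inequality, $\sum_n(x_1\cdots x_n)^{1/n}\le e\sum_nx_n$, now gives (4).

**(b)** *Step 1: a gate whose mixing law has a light tail.* Put $G(v)=\mathbf 1\{v\ge1\}\log^+(1/f_*(2v))$. This function is non-decreasing, and $\int G(v)v^{-3/2}dv<\infty$ by (5). Define
$$
\tilde G(v)=\int_1^\infty G(vu)\,u^{-2}du=v\int_v^\infty G(u)\,u^{-2}du .
$$
The first form shows that $\tilde G\ge G$, that $\tilde G$ is non-decreasing, and that $\int\tilde G(v)v^{-3/2}dv=2\int G(v)v^{-3/2}dv$. The second shows that $\tilde G(v)/v$ is bounded and non-increasing. In particular, $\tilde G$ is countably subadditive.

By Lemma 1 there is a gate $\beta$ on some $[0,a]$ with $|\hat\beta(\xi)|^2\le\exp(-\tilde G(\pi\xi^2/2))$ for $\xi\ge1$. Choose $\lambda_0>0$ with $e^{\lambda_0a}\le1+\varepsilon$, and let $W=W_Q$ for $Q=\lambda_0|\hat\beta|^2$. Subadditivity and Campbell's formula give
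$$
\mathbb Ee^{\tilde G(W)}\le\exp\left(\frac{2\lambda_0}\pi\int_0^\infty\big(e^{\tilde G(\pi\xi^2/2)}-1\big)\frac{|\hat\beta(\xi)|^2}{\xi^2}\,d\xi\right)<\infty .
$$
The integral is finite because the integrand is bounded on $(0,1]$ and at most $\xi^{-2}$ afterwards. It follows that $\mathbb E[1/f_*(2W\vee1)]<\infty$. For each $v_1\ge1$ and $0<\tau\le1$, we thus have
$$
\sup_{v\ge2v_1}\frac{\mathbb P(\tau W\ge v/2)}{f_*(v)}\le\mathbb E\,\frac{\mathbf 1\{W\ge v_1/\tau\}}{f_*(2W\vee1)}\longrightarrow0\qquad\text{as }\tau\to0.\tag{8}
$$

*Step 2: one component.* By Proposition 1, equation (1) and a dilation of space, the oblique Mondrian with lifetime $\lambda_0\sqrt\tau$ represents (2) for $V=\tau W$, with $|w|\le1+\varepsilon$.

Let $q\ge0$ be non-zero and continuous, with support in $[v_0,v_1]$ for some $v_0>0$ and $v_1\ge1$. Add a phase whose variance has density proportional to $q$. The mixing density becomes proportional to $q^\tau(v)=\mathbb Eq(v-\tau W)$. This function is continuous and has the same integral as $q$. Moreover:

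- $q^\tau=0$ below $v_0$;
- $q^\tau\to q$ uniformly as $\tau\to0$;
- $\sup_{v\ge2v_1}q^\tau(v)/f(v)\to0$ as $\tau\to0$, by (8).

*Step 3: exhaustion.* Starting from $f_0=f$, we construct continuous functions $f_j\ge4^{-j}f$ with $\int f_j\le(3/4)^j$. Given $f_j$, choose $q_j$ as in Step 2 with $q_j\le f_j/2$ and $\int q_j\ge\frac14\int f_j$. The three properties above provide $\tau_j>0$ with $q_j^{\tau_j}\le\frac34f_j$ everywhere. Put $f_{j+1}=f_j-q_j^{\tau_j}$.

Then $f=\sum_jq_j^{\tau_j}$ in $L^1$. Use the $j$th component with probability $\int q_j$. None of these choices involves $D$. The resulting lifetime $\Lambda$ is positive, so $p(r)=\mathbb Ee^{-\Lambda r}\to0$.

**(c)** The density of $\log V$ is $e^{-\Phi(u)}$, where $\Phi(u)=-u-\log f(e^u)$. By regularity and integrability, $\Phi$ is convex, increasing and non-negative on some $[u_0,\infty)$. Let $\Phi'$ be its right derivative, and put $u_n=\inf\{u\ge u_0:\Phi'(u)\ge n\}$.

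If $u_{n+1}<\infty$, splitting the integral at $u_{n+1}$ gives
$$
\mathbb EV^n=\int e^{nu-\Phi(u)}du\le2e^{nu_{n+1}} .
$$
So (4) implies $\sum_ne^{-u_n/2}<\infty$. Since $\Phi'(u)\le1+\#\{n\ge1:u_n\le u\}$, the integral $\int_{u_0}^\infty\Phi'(u)e^{-u/2}du$ is finite. By Tonelli's theorem, so is $\int_{u_0}^\infty\Phi(u)e^{-u/2}du$.

Substituting $v=e^u$ gives (5) with $f$ in place of $f_*$. The two agree for large $v$, because $f$ eventually decreases to zero. ∎

*The examples.* When $V>0$ almost surely, the spectral density
$$
S(\xi)=\mathbb E\big[(2\pi V)^{-D/2}e^{-\|\xi\|^2/(2V)}\big]
$$
satisfies the hypotheses of Corollary 1.

For the first two rows, $f$ is an inverse gamma or a one-sided stable density. It is continuous and positive with a power tail, so $S$ also has a power lower bound, and both integral tests hold.

For $f\propto\exp(-v^\theta)$, the density is regular and (5) holds exactly when $\theta<1/2$. Restricting $V$ to a unit interval at $\|\xi\|^{2/(1+\theta)}$ gives $-\log S(\xi)=O(\|\xi\|^{2\theta/(1+\theta)})$. Corollary 1 therefore applies for all $\theta<1$.

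In the last row, $V$ is gamma distributed or constant, so (4) fails. Also $\mu_{n+1}/\mu_n=O(n)$ by (3), so the series in Proposition 3 diverges in every dimension. Finally, $S$ decays at least exponentially, so the test in Corollary 1 fails.

### A.5 Proofs of Theorem 3 and Proposition 5

*Proof of Theorem 3.* **(a)** For $\nu>0$, Grosswald [1976] and Ismail [1977] give
$$
-(\log k_\nu)'(r)=\frac{K_{\nu-1}(r)}{K_\nu(r)}=\frac2\pi\int_0^\infty\frac{r\,\varrho(t)}{r^2+t^2}\,dt,\qquad\varrho(t)=\frac2{\pi t\,(J_\nu(t)^2+Y_\nu(t)^2)} .
$$
The function $\varrho$ tends to $1$ at infinity and is asymptotic to a positive multiple of $t^{2\nu-1}$ at zero. It is increasing for $\nu>\frac12$ and non-increasing for $\nu\le\frac12$ [Watson, 1944, §13.74].

Put
$$
Q(\xi)=\int_0^\infty e^{-\pi u^2/4}\varrho(u/\xi)\,du .
$$
Insert $(r^2+t^2)^{-1}=\int_0^\infty\frac{\pi\xi}2e^{-\pi\xi^2(r^2+t^2)/4}d\xi$ into the formula above. Tonelli's theorem gives
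$$
-(\log k_\nu)'(r)=r\int_0^\infty e^{-\pi\xi^2r^2/4}Q(\xi)\,d\xi .
$$
Integrating from $0$ to $r$ yields $k_\nu=e^{-\Psi_Q}$.

We need a gate with
$$
\lambda|\hat\beta|^2\le Q.\tag{9}
$$
Note that $\int_0^\infty e^{-\pi u^2/4}du=1$. If $\nu\le\frac12$, then $Q\ge1$, and the point mass at zero works for every $\lambda\le1$. If $\nu>\frac12$, then $Q$ is decreasing, $Q(0+)=1$, and $Q(\xi)$ is at least a positive multiple of $\xi^{1-2\nu}$ for large $\xi$. For $\lambda<1$, Lemma 1 then applies to $\psi=\frac12\log^+(\lambda/Q)$ and gives (9).

Use this gate, and add a phase of variance $W_{Q-\lambda|\hat\beta|^2}$. By Proposition 1 and (1), the represented kernel is $e^{-\Psi_Q}=k_\nu$. The bound $B=e^{\lambda a}$ does not involve $D$.

**(b)** Weights bounded by $B$ force $k_\nu(r)\le B^2e^{-\lambda r}$. In the stated range this is impossible, because $k_\nu(r)$ is asymptotic to a positive multiple of $r^{\nu-1/2}e^{-r}$.

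**(c)** For $\nu>\frac12$ we have $1-k_\nu(r)=o(r)$ as $r\to0$. Fix $r>0$ such that $2(1-k_\nu(r))\le\pi_0/4$, where $\pi_0=1-e^{-\lambda r}$.

Let $Z$ count the coordinates $d$ with $0\not\sim re_d$. The face distances are independent, so $Z$ is binomial with parameters $D$ and $\pi_0$. Chernoff's bound gives $\mathbb P(Z\le\pi_0D/2)\le e^{-\pi_0D/8}$.

Features in different cells are orthogonal. For either kernel, therefore,
$$
\mathbb E\big[|w(0)|^2\mathbf 1\{0\not\sim re_d\}\big]\le\mathbb E\|\phi(0)-\phi(re_d)\|^2=2(1-k_\nu(r))\le\pi_0/4 .
$$
Thus $\mathbb E[|w(0)|^2Z]\le\pi_0D/4$. Since $\mathbb E|w(0)|^2=1$, Markov's inequality and Cauchy–Schwarz give
$$
\tfrac12\le\mathbb E\big[|w(0)|^2\mathbf 1\{Z\le\pi_0D/2\}\big]\le\big(\mathbb E|w(0)|^4\,e^{-\pi_0D/8}\big)^{1/2}.
$$
This proves the claim with $c=\pi_0/8$. ∎

*Proof of Proposition 5.* Let $\Gamma_\nu$ be a gamma variable of shape $\nu$ and scale one. Then $k_\nu(r)=\mathbb E\exp(-r^2/(4\Gamma_\nu))$. In law, $\Gamma_\nu=U^{1/\nu}\Gamma_{\nu+1}$ for an independent uniform $U$. Therefore
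$$
k_\nu(r)=\mathbb E\,k_{\nu+1}(e^Er),\qquad E\sim\operatorname{Exp}(2\nu).
$$

Draw a Poisson process on $(0,\infty)$ with intensity $2\nu\,dt/t$, and let $T(s)$ be its first point after $s$. Then $\log(T(s)/s)\sim\operatorname{Exp}(2\nu)$, so $k_\nu(sr)=\mathbb Ek_{\nu+1}(T(s)r)$. Put $\lambda(s)=\theta\,2^{\lfloor\log_2s\rfloor}$.

Let $Q$, $\beta$ and $a$ be those of the proof of Theorem 3(a), for smoothness $\nu+1$ and lifetime $\theta$. Condition on $T=T(s)$. We have $k_{\nu+1}(Tr)=e^{-\Psi_{Q_T}(r)}$ with $Q_T(\xi)=TQ(\xi/T)$. Since $\lambda(s)\le\theta T$,
$$
\lambda(s)|\hat\beta(\xi/T)|^2\le Q_T(\xi).
$$
As in Theorem 3(a), the gate $\beta$ shrunk by the factor $T$, together with a phase, represents $k_{\nu+1}(T\|h\|)$ at lifetime $\lambda(s)$. Its weights have modulus at most $e^{\lambda(s)a/T}\le e^{\theta a}$.

All these gates are supported in $[0,a/s_0]$, so one tree with its recorded cuts serves every $s$. Draw one phase for each value of $(T(s),\lambda(s))$. The features then change only at Poisson points and at powers of two, and counting these gives the stated bound. ∎
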